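# A Tight Lower Bound on Adam's Iteration Complexity When Its Schedules Are Tuned on the Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. [1] prove that Adam finds an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ iterations under smoothness and bounded variance. Their bound grows with the dimension, and their complexity measure allows the hyperparameters to be chosen after the problem instance. Minimax lower bounds do not apply to this measure, and the known lower bound that does apply needs dimension of order $\varepsilon^{-2}$. We construct a single instance in dimension $O(\log(1/\varepsilon))$ on which Adam needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ iterations under every schedule of its learning rate, its two averaging parameters and its stabilizer. The schedule may be designed with full knowledge of the instance. The bound is tight up to a universal constant. The proof uses gradient noise to lock Adam into one of many hard problems, more than any one schedule can be fitted to.

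## 1 Introduction

Adam [2] is usually tuned for the problem at hand. A practitioner selects a learning rate, a warmup, a decay and two averaging parameters, and keeps what works best. Most lower bounds describe the opposite order of events: the algorithm is fixed first, and a hard problem is then chosen for it.

Wang et al. [1] define iteration complexity in the practitioner's order. They take the best hyperparameters for each instance, and then the worst instance. They bound this quantity for Adam by $O(\varepsilon^{-4})$, with a constant polynomial in the dimension, and compare it with the minimax lower bound of Arjevani et al. [3]. They also consider time-dependent hyperparameters, which let Adam express other optimizers such as AdaGrad.

The order of the quantifiers matters. A minimax lower bound hides the location of the stationary points, but a tuner knows this location. In dimension $d$ it takes only $O(d\log(1/\varepsilon))$ bits to describe, while a schedule of length $T$ contains about $4T$ real numbers. This raises the following question:

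*In low dimension, can the $\varepsilon^{-4}$ guarantee be improved by fitting Adam's schedules to the instance?*

We show that it cannot, as soon as the dimension is logarithmic in $1/\varepsilon$. Our contributions are as follows.

- We construct one instance, in dimension at most $17\log_2(1/\varepsilon)$, on which every schedule needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ iterations (Theorem 1). To our knowledge, the smallest dimension previously known to suffice was $\Theta(L\Delta\varepsilon^{-2})$.
- We deduce the complexity of tuned Adam, up to universal constants, in all dimensions above this threshold (Corollary 1).
- For constant hyperparameters with $1-\beta_1\ge\varepsilon^2/\sigma^2$, we prove the same lower bound in dimension two (Theorem 2). This range contains the choice for which [1] obtains $O(\varepsilon^{-4})$.

**Organization of this paper.** Section 2 gives the setting and Section 3 reviews existing lower bounds. Section 4 states the main theorem and sketches its proof. Section 5 matches it with upper bounds, and Section 6 lists limitations. Complete proofs are in the appendices.

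## 2 Preliminary

**Algorithm.** Adam starts from $w_1=0$ and $m_0=0$, with every coordinate of the conditioner equal to a scalar $\nu_0\ge0$. Given a stochastic gradient $g_t$ at $w_t$, it performs the coordinate-wise updates
$$
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad
\nu_t=\beta_{2,t}\nu_{t-1}+(1-\beta_{2,t})g_t^{2},\qquad
w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{\nu_t}+\lambda_t}.
$$
A coordinate whose denominator is zero does not move.

A *schedule* $\theta$ consists of $\nu_0$ and deterministic scalar sequences $\eta_t,\lambda_t\ge0$ and $\beta_{1,t},\beta_{2,t}\in[0,1]$. We write $\mathcal S_{\rm all}$ for the set of all schedules.

**Assumption 1 (objective).** The function $f:\mathbb R^d\to\mathbb R$ is non-negative, $f(0)=\Delta$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (oracle).** At a point $w$, the oracle $O$ uses a fresh random seed to return $g$ with $\mathbb Eg=\nabla f(w)$ and $\mathbb E\|g-\nabla f(w)\|^2\le\sigma^2$.

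An *instance* is a pair $(f,O)$ satisfying both assumptions. Norms are Euclidean unless marked otherwise.

**Definition 1 (iteration complexity, after [1, Definition 2]).** For a set of schedules $\mathcal S$, let
$$
\mathcal C^d_\varepsilon(\mathcal S)=\sup_{(f,O)\text{ on }\mathbb R^d}\ \inf_{\theta\in\mathcal S}\ \inf\{T:\mathbb E\|\nabla f(w_r)\|\le\varepsilon\},
$$
where $r$ is uniform on $\{1,\dots,T\}$.

Our lower bounds hold for each iterate separately. They therefore also cover the last iterate, and any other output index independent of the oracle.

## 3 Related works: existing lower bounds do not cover tuned schedules in low dimension

Existing lower bounds fall into three groups.

The first group applies to all algorithms that are fixed before the instance. It includes [3, Theorem 3], in dimension polynomial in $1/\varepsilon$. For exact gradients, it includes the low-dimensional bounds of [4, 5, 6] and two recent proofs that gradient descent is optimal in a fixed dimension [7, 8]. These results do not imply a lower bound under Definition 1. If an arbitrary algorithm can be selected after the instance, it can move to a hard-wired $\varepsilon$-stationary point in one step. In particular, the complexity of the family of all first-order algorithms, with the quantifiers ordered as in [1, Definition 2], is at most two.

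The second group concerns particular methods, such as SGD [9], AdaGrad [10, 11] and Adam [12, 13]. These works treat restricted hyperparameters or let the instance depend on them. They do not give one low-dimensional instance that is hard for all schedules.

The third group concerns *zero-respecting* algorithms, which leave a coordinate at zero until the oracle returns a non-zero value in it.

**Proposition 1 ([3, Theorem 1]).** *There are universal constants $c,c'>0$ such that, for $\varepsilon\le c'\sqrt{L\Delta}$, a single instance in dimension $O(L\Delta/\varepsilon^2)$ forces every zero-respecting algorithm to make $cL\Delta\sigma^2/\varepsilon^4$ queries before its expected gradient norm is at most $\varepsilon$.*

Adam is zero-respecting under every schedule, so Proposition 1 survives tuning. It is the closest earlier result to ours. However, its proof uses a new coordinate for every $\sigma^2/\varepsilon^2$ iterations. In logarithmic dimension it yields only $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$. In the dimension where it yields $\varepsilon^{-4}$, the upper bound of [1] has acquired additional powers of $1/\varepsilon$.

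## 4 One instance that is hard for every schedule

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Fix $L,\Delta,\sigma>0$. For every sufficiently small $\varepsilon>0$, there is an instance in dimension $d\le17\log_2(1/\varepsilon)$ such that, for every schedule $\theta\in\mathcal S_{\rm all}$,*
$$
\mathbb E\|\nabla f(w_t)\|>\varepsilon\qquad\text{for all }t\le c\,\frac{L\Delta\sigma^2}{\varepsilon^4}.
$$

### 4.1 Discussion on Theorem 1

**Range of schedules.** The theorem assumes no monotonicity or boundedness of the learning rate, and no relation between $\beta_{1,t}$ and $\beta_{2,t}$. Bias correction is covered, because it can be absorbed into $\eta_t$ and $\lambda_t$. RMSProp, AdaGrad and SGD with momentum are special cases. So is minibatch SGD with any batch-size schedule, obtained by averaging into $m_t$ while $\eta_t=0$.

**What the tuner knows.** The schedule may depend on the entire objective and on the law of the oracle. It cannot depend on the random seeds of the run being evaluated. The theorem thus covers any amount of tuning on earlier runs.

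**Dependence on the dimension.** The dimension is exponentially smaller than in Proposition 1. In this dimension, the polynomial factors of $d$ in [1] are only polylogarithmic in $1/\varepsilon$.

### 4.2 Proof sketch of Theorem 1

Rescale so that the smoothness and the target accuracy are constants. The initial gap is then of order $N\asymp L\Delta/\varepsilon^2$, and the noise level is $s\asymp\sigma/\varepsilon$. We seek a lower bound $T\asymp Ns^2$.

**Challenge I: Build a long descent in few dimensions.** We first need a random objective that is hard for an untuned algorithm. A narrow valley along a random curve is a natural candidate. However, smoothness forces a valley of depth $h$ to have width of order $\sqrt h$, and its sides can reveal shortcuts.

**Solution to Challenge I.** We split the depth into nested terraces. The floor of each terrace slopes back toward its entrance. Its exit can be found only by following the smaller valley inside it. This gives $N$ successive searches in dimension $O(\log T)$, and the noise makes each search cost order $s^2$ queries (Lemmas 4 and 5).

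**Challenge II: Hide the objective from a tuner who knows it.** Once the random curve is fixed, the schedule may depend on it.

**Solution to Challenge II.** We add $q=O(\log T)$ coordinates $z$ and put an independent valley in each of their $2^q$ orthants. While $|z_i|<1$, its stochastic gradient is a large random sign. Afterwards the stochastic gradient only pushes outward, so Adam can never change that sign. The noise therefore selects a valley after the schedule is fixed.

Adam might try to keep some $z_i$ near zero. To prevent this, we add a coordinate $u$ that must travel a distance $N$. An anti-concentration argument shows that any schedule which reliably moves $u$ this far also expels every $z_i$ from $(-1,1)$ (Lemma 6).

**Challenge III: Control all schedules at once.** A fixed schedule fails in most valleys, but there is a continuum of schedules. Unbounded steps and small denominators prevent a direct discretization.

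**Solution to Challenge III.** Our oracle has finitely many possible outputs. A bound on sign patterns of polynomials then leaves only $\exp(O(T^2\log T))$ distinguishable schedules (Lemma 3). With $2^q\ge T^3$ independent valleys, a union bound gives one instance on which all of them fail (Lemma 7).

## 5 Closing the gap for tuned Adam

The schedule $\beta_{1,t}=0$, $\beta_{2,t}=1$, $\nu_0=1$, $\lambda_t=0$ is SGD. With a suitable constant step, SGD reaches $\mathbb E\|\nabla f(w_r)\|\le\varepsilon$ in $O(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ iterations in every dimension [14]. Padding the instance of Theorem 1 with unused coordinates gives the following.

**Corollary 1.** *For sufficiently small $\varepsilon$ and every $d\ge17\log_2(1/\varepsilon)$,*
$$
\mathcal C^d_\varepsilon(\mathcal S_{\rm all})=\Theta\!\left(\frac{L\Delta\sigma^2}{\varepsilon^4}\right),
$$
*with universal constants.*

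For constant hyperparameters, a much simpler instance suffices unless the momentum is extreme. Let $\mathcal S_{\rm const}$ contain the schedules with arbitrary $\nu_0$, constant $\eta,\lambda,\beta_1,\beta_2$, and $\beta_1\le1-\varepsilon^2/\sigma^2$.

**Theorem 2.** *For schedules in $\mathcal S_{\rm const}$, the conclusion of Theorem 1 holds on a single convex instance in dimension two.*

**Comparison with the upper bound of [1].** Theorem 2 of [1] gives $O(\varepsilon^{-4})$ in fixed dimension, using constant hyperparameters with $\beta_1$ bounded away from one. Hence $\mathcal C^d_\varepsilon(\mathcal S_{\rm const})=\Theta(\varepsilon^{-4})$ for every fixed $d\ge2$.

**The role of momentum.** The authors of [1] ask whether momentum can improve their result. In the dimensions of Corollary 1, it cannot improve the order of the tuned worst-case complexity. This remains true when the momentum is chosen separately for every step of every instance.

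## 6 Limitations

**Fixed dimension.** We do not know whether Theorem 1 holds in a dimension independent of $\varepsilon$. Theorem 2 settles this only for $\mathcal S_{\rm const}$.

**Other forms of tuning.** Our proof needs the coordinates to share one schedule, as they do in [1]. It does not cover separate learning rates for different coordinates, schedules that react to the current run, or selection of the output by inspecting that run.

**The instance.** The instance of Theorem 1 is obtained by the probabilistic method, and its constants are large. It limits worst-case guarantees and does not predict the value of tuning on a typical problem.

## Appendix A. Other related works

Hiding a stationary point at the end of a valley goes back to Vavasis [4], and [8] also uses a recursive construction. Revealing the next part of a chain only with small probability is the device of [3]. Lemmas 4 and 5 combine these ideas in the form that we need. They are tools, and we claim no priority for low-dimensional lower bounds against untuned algorithms.

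Selecting one of many independent problems at run time is analogous to *salting*, which protects against preprocessing in cryptography [15]. Here the optimizer's own dynamics must be made to generate the salt and keep it.

Lemma 6 adapts Erdős's antichain argument [16]. Lemma 3 uses the sign-pattern method of [17, 18], in the spirit of learning-theoretic analyses of algorithm tuning [19]. Theorem 2 uses the familiar conflict between a long slope and a noisy well, which also underlies lower bounds for SGD [9].

## Appendix B. Auxiliary lemmas

**Lemma 1.** *Fix a schedule and $a>0$. There are deterministic weights $\phi_{t,k}\ge0$ with the following property. If a coordinate receives gradients $g_k=-a\epsilon_k$ with $\epsilon_k\in\{\pm1\}$ for all $k<t$, then its value at time $t$ is $\sum_{k<t}\phi_{t,k}\epsilon_k$.*

*Proof.* Since $g_k^2=a^2$, the numbers $\alpha_r=\eta_r/(\sqrt{\nu_r}+\lambda_r)$ are deterministic. Set $\alpha_r=0$ if the denominator vanishes. Unrolling the momentum gives
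$$
\phi_{t,k}=a(1-\beta_{1,k})\sum_{r=k}^{t-1}\alpha_r\prod_{l=k+1}^r\beta_{1,l}.\qquad\square
$$

**Lemma 2.** *Let $a\ge2$. Let $\epsilon_k$ be random signs whose conditional means given the past are at most $1/a$. For any deterministic non-negative vector $\phi$,*
$$
\mathbb P\Big(\sum_k\phi_k\epsilon_k\le\frac{\|\phi\|_1}{a}-\frac{\|\phi\|}{8}\Big)\ge\frac1{48}.
$$

*Proof.* Assume $\phi\ne0$. Couple the signs so that $\epsilon_k\le\epsilon_k^*$, where the $\epsilon_k^*$ are independent signs of mean $1/a$. Put $X_k=\epsilon_k^*-1/a$ and $S=\sum_k\phi_kX_k$.

We have $\mathbb EX_k^2\ge3/4$ and $|X_k|\le3/2$. Hence $\mathbb EX_k^4\le3(\mathbb EX_k^2)^2$, and so $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Hölder's inequality, the negative part of $S$ satisfies
$$
\mathbb ES_-=\tfrac12\mathbb E|S|\ge\sqrt{\mathbb ES^2/12}\ge\|\phi\|/4 .
$$
The Paley–Zygmund inequality gives $\mathbb P(S_-\ge\frac12\mathbb ES_-)\ge\frac14\cdot\frac1{12}$. $\square$

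We use Warren's theorem in the following form [17, 18]. A list of $M$ real polynomials of degree at most $D\ge1$ in $k\le M$ variables realizes at most $(8eDM/k)^k$ sign vectors in $\{-,0,+\}^M$.

**Lemma 3.** *Let $T\ge2$, and let $\mathcal G,\mathcal X\subset\mathbb R$ each have at most $T^{10}$ elements. Call two schedules equivalent if one-dimensional Adam gives the same sign of $w_t-c$ under both, for every gradient sequence in $\mathcal G^T$, every $t\le T$ and every $c\in\mathcal X$. There are at most $\exp(O(T^2\log T))$ equivalence classes.*

*Proof.* Fix the gradient sequence, $t$ and $c$. Each $m_r$ and $\nu_r$ is a polynomial of degree at most $T+1$ in the $4T+1$ schedule parameters. The signs of the $\nu_r$ and $\lambda_r$ determine which denominators vanish.

For each of the at most $2^T$ possibilities, multiply $w_t-c$ by the product of the positive denominators. The result is a polynomial in the parameters and the roots $\sqrt{\nu_r}$. Its degree is $O(T^2)$ if each root is assigned degree $T+1$.

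The sign of $A+B\sqrt{\nu_r}$ is determined by the signs of $A$, $B$ and $A^2-B^2\nu_r$. Eliminating one root in this way at most triples the number of expressions and doubles their degree. Eliminating all roots leaves at most $3^T$ polynomials of degree $O(T^22^T)$.

Over all choices there are $\exp(O(T\log T))$ polynomials, and their signs determine the class. Warren's theorem gives the claim. $\square$

## Appendix C. Proof of Theorem 1

Throughout, $C$ denotes a universal constant that may change between occurrences.

Let $\tau(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\tau'\le3/2$ and $|\tau''|\le6$. A quantity *ramps* between two values on an interval if it interpolates them using $\tau$, rescaled to that interval.

### C.1 A random valley

Fix integers $J\ge1$ and $1\le n\le16^J$. Put
$$
N=256^J,\qquad \rho_j=10^8\cdot16^j,\qquad \ell_j=50\rho_j .
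$$
We construct a function of $x=(v,y)\in\mathbb R\times\mathbb R^n$.

**Blocks.** A block of level $j$ is an interval of the $v$-axis. It consists of *phases* of length $\ell_j$ and, if $j\ge1$, of $256$ blocks of level $j-1$, called its children. They are arranged as follows:

- A block of level $0$, called a *leaf*, consists of three phases: opening, move, closing.
- A block of level $j\ge1$ consists of: opening, move, child, move, child, …, child, move, closing.

The *root* is a block $[0,K)$ of level $J$, with two changes: its opening has length $n\ell_J$, and it has no closing. It contains $N$ leaves. All intervals are closed on the left and open on the right, and have integer endpoints.

The lengths of non-root blocks satisfy $k_0=3\ell_0$ and $k_j=256k_{j-1}+259\ell_j$. Since $n\le16^J$, every block of level $j$, including the root, has length at most $22\ell_0\,256^j$.

For a block $B$ starting at $v_B$, define its depth by $h_B(v)=2+2(v-v_B)$ for $v\in B$. Extend the depth $h$ of the root to all of $\mathbb R$ as follows. Its derivative rises linearly from $0$ to $2$ on $[-1,0]$, falls linearly to $0$ on $[K,K+1]$, and vanishes outside $[-1,K+1]$. For every block of level $j$, the length bound gives
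$$
1\le\sqrt{h_B}\le\rho_j/200.\tag{1}
$$

**The curve.** Give each move an independent *key*, uniform in the unit ball of $\mathbb R^n$. Let $\xi$ denote the collection of keys.

The curve $\gamma(v)$ starts at $0$ and is constant outside the moves. The *center* of a block is $c_B=\gamma(v_B)$. During a move of a level-$j$ block $B$ with key $\zeta$, the curve ramps from its current position to $c_B+\rho_j\zeta$. The endpoint of the last move of $B$ is its *exit* $e_B$. We write $e(\xi)$ for the exit of the root.

During the phases of $B$,
$$
\|\gamma-c_B\|\le\tfrac{17}{16}\rho_j,\qquad\|\gamma'\|\le\tfrac1{10},\qquad\|\gamma''\|\le1/\rho_j .
$$

**The function.** For $h\ge1$ and $r\ge0$, let $P(h,r)=(h-r^2)_+^2/h$. The *core* is
$$
\Pi(v,y)=P\big(h_B(v),\|y-\gamma(v)\|\big),
$$
where $B$ is the smallest block containing $v$. For $v\notin[0,K)$, take $B$ to be the root.

For a block $B$ of level $j$, let $r_B(v)$ ramp from $0$ to $2\rho_j$ during its opening. Let $\kappa_B(v)$ ramp from $0$ to $1$ during its closing. If $B$ has a parent $B^+$, define its *terrace* $\Lambda_B$, for $v\in B$, by
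$$
Q_B(v,r)=P(h_{B^+}(v),r)-P(h_B(v),r),
$$
$$
\Lambda_B(v,y)=(1-\kappa_B)\,Q_B\big(v,(\|y-c_B\|-r_B)_+\big)+\kappa_B\,Q_B\big(v,\|y-e_B\|\big).\tag{2}
$$
Set
$$
D_\xi=\Pi+\sum_{B\ni v,\ B\ne\text{root}}\Lambda_B.
$$

Finally, define $H$ and $V$ by $H(0)=V(0)=0$, $H'(t)=\min(t_+,1)$ and $V'(v)=\max(-1,\min(2v+1,1))$. Put
$$
W(v,y)=\sum_{i=1}^nH\big(|y_i|-r_{\rm root}(v)\big),\qquad F_0=V+W.
$$
The function $F_0$ is bounded below by $-1$ and does not depend on the keys.

**Lemma 4.** *For every $\xi$, the following hold.*

*(a) $F_0$ and $D_\xi$ have $C$-Lipschitz gradients. Also $0\le\Pi\le D_\xi\le CN$ and $\|\nabla D_\xi\|\le C\sqrt N$.*

*(b) If $\|y-e(\xi)\|>\rho_J/200$, then $\|\nabla(F_0-D_\xi)(v,y)\|\ge1/12$.*

*Proof.* **Step 1: profiles.** With $\mu=\min(1,r^2/h)$, we have $P_h=1-\mu^2$ and $P_r=-4r(1-\mu)$. Thus
$$
P_h\ge\tfrac{15}{16}\quad(r\le\tfrac12),\qquad P_h\le|P_r|\quad(r\ge\tfrac12).\tag{3}
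$$
The function $P$ is $C^1$, its second derivatives are bounded, and $|P_r|\le4\min(r,\sqrt h)$.

Let $\mu^+\le\mu$ correspond to the depths $h_{B^+}\ge h_B$. Then $\partial_rQ_B=-4r(\mu-\mu^+)$ and $\partial_vQ_B=2(\mu^2-(\mu^+)^2)$. Since $\mu\le r$,
$$
0\le\partial_vQ_B\le|\partial_rQ_B|\le4r,\qquad 0\le Q_B(v,r)\le Q_B(v,0)=2(v_B-v_{B^+}).\tag{4}
$$

**Step 2: supports.** Let $v$ lie in a block $B$ of level $j$. By (1), $\Lambda_B$ vanishes when $\|y-c_B\|\ge3\rho_j$. The second term of (2) vanishes when $\|y-e_B\|\ge0.08\rho_j$.

By induction on $j$, the core and the terraces of all proper descendants of $B$ vanish when $\|y-c_B\|\ge\frac32\rho_j$. Indeed, in a phase of $B$ the core lies within $(\frac{17}{16}+\frac1{200})\rho_j$ of $c_B$. In a child, all these terms lie within $\rho_j+3\rho_{j-1}$ of $c_B$.

For this proof, write $\Lambda_{\rm root}=-W$ and $E=D_\xi-W$. Fix $(v,y)$, and let $B$ be the smallest block containing $v$. If $A$ is a proper ancestor of $B$, of level $i$, then $\Lambda_A$ is constant on $\|y-c_A\|\le2\rho_i$.

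If some proper ancestor has $\|y-c_A\|>\frac74\rho_i$, take the outermost one. Locally, $E$ is then a constant plus $\Lambda_A$. If there is none, then locally $E$ is a constant plus $\Pi+\Lambda_B$. Thus at most two summands vary near any point.

**Step 3: smoothness.** At both ends of a non-root block, $\Pi+\Lambda_B$ agrees to first order with the core of the parent. Hence $D_\xi$ is $C^1$.

Each summand has bounded second derivatives. To see this, apply the chain rule with Step 1 and (1). In a block of level $j$, the first derivatives of the profiles are $O(\rho_j)$, and their values are $O(\rho_j^2)$. These factors are offset by
$$
\|\gamma''\|,\ |r_B''|,\ |\kappa_B'|=O(1/\rho_j),\qquad|\kappa_B''|=O(1/\rho_j^2).
$$
The curvature of the norm contributes at most $4$, because the radial derivatives are at most $4r$. For $W$, use $|r_{\rm root}'|,|r_{\rm root}''|\le1/n$. Step 2 now gives the Lipschitz bounds.

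By (4), the terraces in $D_\xi$ are non-negative and their maxima telescope, so $D_\xi\le h\le CN$. A non-negative function with $C$-Lipschitz gradient satisfies $\|\nabla D_\xi\|^2\le2CD_\xi$. This proves (a).

**Step 4: the gradient for $0\le v<K$.** Here $\nabla(F_0-D_\xi)=(1-\partial_vE,\,-\nabla_yE)$.

Suppose first that $\|y-\gamma(v)\|\le1/2$. By (3), $\partial_v\Pi\ge\frac{15}8-\frac15$. Outside a closing, $\partial_v\Lambda_B\ge0$. In a closing, (4) gives $\partial_v\Lambda_B\ge-\kappa_B'/2\ge-\frac1{10}$. Hence $\partial_vE\ge3/2$, and the gradient has norm at least $1/2$.

Suppose next that $\|y-\gamma(v)\|>1/2$. Every summand $S$ of $E$ then satisfies $\partial_vS\le3\|\nabla_yS\|$:

- For the core, this follows from (3) and $\|\gamma'\|\le1/10$.
- For a terrace before its closing, it follows from (4) and $0\le r_B'\le1/10$.
- In a closing, the two terms of (2) have disjointly supported $y$-gradients. The term containing $\kappa_B'$ is non-positive, because the first profile is maximal wherever the second is non-zero.
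- For $-W$, it follows from $0\le r_{\rm root}'\le1/n$.

Moreover, $\langle\nabla_y\Pi,\nabla_y\Lambda_B\rangle\ge0$. For a non-root block, if both vectors are non-zero, they point toward the same point: $c_B$ in an opening and $e_B$ in a closing. In the opening of the root, their coordinates never have opposite signs. In a move, their supports are disjoint.

It follows that $\partial_vE\le6\|\nabla_yE\|$. So either $\partial_vE\le1/2$ or $\|\nabla_yE\|\ge1/12$. In both cases the gradient has norm at least $1/12$.

**Step 5: the two ends.** For $v<0$, we have $V'=h'-1$, so
$$
\partial_v(F_0-D_\xi)=-1+h'(1-P_h).
$$
This is at most $-7/8$ if $\|y\|\le1/2$. If $\|y\|>1/2$, the $y$-gradient has norm at least $\|\nabla_yW\|\ge1/2$. For $v\ge K$, the $v$-derivative equals $1$ whenever $\|y-e(\xi)\|>\rho_J/200$. $\square$

**A noisy oracle for the valley.** Let $b$ be Bernoulli with mean $p$. If $v$ lies in the move of a leaf, return
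$$
(\widehat D,\widehat G)=(D_\xi,\nabla D_\xi)+(b/p-1)(\Pi,\nabla\Pi).\tag{5}
$$
Otherwise return $(D_\xi,\nabla D_\xi)$. This estimate is unbiased, and $\widehat D\ge0$. Its variance is at most $C/p$, because $\Pi$ and $\nabla\Pi$ are bounded by universal constants in a leaf.

**Lemma 5.** *Suppose a randomized algorithm that does not depend on $\xi$ makes $T$ queries $(v_t,y_t)$ to this oracle. Then*
$$
\mathbb P\big(\|y_t-e(\xi)\|\le\rho_J/2\text{ for some }t\le T\big)\le pT/N+2T\,2^{-n}.
$$

*Proof.* Number the leaves from left to right. Let $\mathcal K_i$ consist of the keys of all moves preceding the move of leaf $i$.

We first show the following. For each query $x$ and bit $b$ with $i+b\le N$, there is an *ideal answer*, determined by $\mathcal K_{i+b}$, which differs from the true answer with probability at most $2^{-n}$ given $\mathcal K_i$.

If $v$ precedes the move of leaf $i$, the true answer is determined by $\mathcal K_i$. If $v$ lies in that move, the true answer is determined by $\mathcal K_{i+b}$, since $b=0$ removes the core. In these cases we use the true answer.

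Otherwise, let $B$ be the smallest block containing both leaf $i$ and $v$, and let $j$ be its level. Use the root if $v\ge K$. Form the ideal answer by deleting the core, the terraces of proper descendants of $B$, and the second term of (2) for $B$. What remains depends only on the centers of $B$ and its ancestors, which are determined by $\mathcal K_i$.

The deleted terms and their gradients vanish unless $y$ lies in the following ball.

1. If $v$ lies in a child $B'$ of $B$, the ball has radius $3\rho_{j-1}$ and center $c_{B'}=c_B+\rho_j\zeta$.
2. If $v$ lies in the closing of $B$, or $v\ge K$, it has radius $0.08\rho_j$ and center $e_B=c_B+\rho_j\zeta$.
3. If $v$ lies in a move of $B$, it has radius $0.08\rho_{j-1}$. Its center is a convex combination, with weights determined by $v$, of $c_B+\rho_j\zeta$ and the exit $c_{B'}+\rho_{j-1}\zeta'$ of the preceding child.

None of the displayed keys belongs to $\mathcal K_i$. In each case, one of them enters the center with a coefficient at least twice the radius. Conditioning on all other keys and comparing volumes bounds the probability by $2^{-n}$.

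Now fix the algorithm's seed and the bits $b_t$. By Markov's inequality, $\sum_tb_t<N$ except with probability $pT/N$. Assume this, and put $i_t=1+\sum_{k<t}b_k$. Run the algorithm using the ideal answer with index $i_t$ at time $t$.

By induction, the $t$-th query of this run is determined by $\mathcal K_{i_t}$. The ideal and true runs therefore differ with probability at most $T2^{-n}$. The last key of the root belongs to no $\mathcal K_i$, so each ideal query has $\|y_t-e(\xi)\|\le\rho_J/2$ with probability at most $2^{-n}$. A union bound finishes the proof. $\square$

### C.2 The instance

We work in normalized units, with variance bound $s^2$. Section C.4 chooses $N$ and $s^2$, both of order $\varepsilon^{-2}$. All statements below are for sufficiently small $\varepsilon$.

With a large universal constant $C_1$, set
$$
p=\frac{C_1}{s^2},\qquad T=\Big\lfloor\frac N{20p}\Big\rfloor,\qquad n=\lceil\log_2(40T)\rceil,\qquad q=\lceil3\log_2T\rceil,
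$$
$$
a=\Big\lfloor\frac{s}{2\sqrt{q+1}}\Big\rfloor,\qquad R=\lceil\sqrt{qN}\rceil,\qquad d=q+n+2.
$$
Then $n\le16^J$, and the bound in Lemma 5 is at most $1/10$.

**Objective.** Write $w=(u,z,x)\in\mathbb R\times\mathbb R^q\times\mathbb R^{n+1}$. We use three auxiliary functions.

- The derivative $U'$ equals $-1$ on $(-\infty,N]$, rises linearly to $0$ at $N+1$, and then stays zero.
- The function $Z$ is even. Its derivative equals $-z$ on $[0,1]$ and $-1$ on $[1,R+1]$, rises linearly to $0$ at $R+2$, and then stays zero.
- The cutoff is $\chi(z)=\prod_{i=1}^q\tau\big((|z_i|-1)/R\big)$.

Given a collection of keys $\xi_\omega$ for each $\omega\in\{\pm1\}^q$, define
$$
\bar f(u,z,x)=U(u)+\sum_{i=1}^qZ(z_i)+F_0(x)-\chi(z)\,D_{\xi_{\operatorname{sign}z}}(x).
$$
The last term vanishes whenever some $|z_i|\le1$, so the orthants join smoothly.

We have $\|\nabla\chi\|\le C/\sqrt N$ and $\|\nabla^2\chi\|\le C/N$. Also $q(R+2)\le N$. By Lemma 4(a), there is a universal $C_0$ such that
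$$
\nabla\bar f\text{ is }C_0\text{-Lipschitz},\qquad\bar f(0)-\inf\bar f\le C_0N.
$$

Call a point *locked* if $|z_i|\ge1$ for all $i$. Call it *terminal* if it is locked and $\|y-e(\xi_{\operatorname{sign}z})\|\le\rho_J/200$. Then
$$
\|\nabla\bar f\|\ge1\ \text{ if }u\le N,\qquad\|\nabla\bar f\|\ge\tfrac1{12}\ \text{ at locked non-terminal points}.\tag{6}
$$
The first claim follows from $U'=-1$. For the second, suppose some $|z_i|\in[1,R+1]$. Both terms involving $z_i$ are non-increasing in $|z_i|$, so $|\partial_{z_i}\bar f|\ge1$. If there is no such $i$, then $\chi=1$ and Lemma 4(b) applies.

**Oracle.** In the coordinate $u$, and in each coordinate $z_i$ with $|z_i|<1$, return an independent value in $\{\pm a\}$ whose mean is the partial derivative. These means are $U'(u)$ and $-z_i$.

In the remaining coordinates, compute the partial derivative with $(D,\nabla D)$ replaced by the estimate $(\widehat D,\widehat G)$ of Section C.1. Then round it to one of the two adjacent integers, independently and without bias.

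This oracle is unbiased. For a suitable $C_1$, its variance is at most
$$
(q+1)a^2+C/p+d/4\le s^2.
$$
Its output coordinates are integers of magnitude at most $T^2$. At unlocked points, its law does not depend on the keys.

### C.3 Every schedule fails

**Lemma 6.** *For every choice of keys and every schedule, the following hold.*

*(a) Once $|z_i|\ge1$, the sign of $z_i$ never changes and $|z_i|$ never decreases.*

*(b) For each $t\le T$, either $\mathbb P(u_t\le N)\ge1/48$ or $\mathbb P(w_t\text{ is locked})\ge3/4$.*

*Proof.* (a) Suppose $z_i$ first leaves $(-1,1)$ on the positive side. The momentum coordinate used in that step is negative. While $z_i\ge1$, the oracle's output in this coordinate is non-positive, because $\widehat D\ge0$ and rounding preserves weak signs. So the momentum stays non-positive and $z_i$ cannot decrease. The negative side is symmetric.

(b) Let $\phi=(\phi_{t,k})_{k<t}$ be the weights from Lemma 1. If $\|\phi\|_1\le aN+a\|\phi\|/8$, then Lemma 2 gives $\mathbb P(u_t\le N)\ge1/48$. Assume the opposite inequality.

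By Cauchy–Schwarz, the $\lfloor a^2/64\rfloor$ largest weights sum to at most $a\|\phi\|/8$. The others therefore sum to more than $aN$. Since $\sum_{k\le T}k^{-1/2}\le2\sqrt T$, there is a $k>a^2/64$ for which the $k$-th largest weight is at least
$$
\phi_*=\frac{aN}{2\sqrt{Tk}}.
$$
Let $I$ index the $k$ largest weights.

Consider the scalar process $\tilde z_r=\sum_{l<r}\phi_{r,l}\epsilon_l$, where $\epsilon_l$ is a sign with conditional mean $\operatorname{clip}(\tilde z_l)/a$. Here clipping is to $[-1,1]$. By Lemma 1, each $z_i$ can be coupled to agree with $\tilde z$ up to its first exit from $(-1,1)$. Part (a) then gives
$$
\mathbb P(|z_{t,i}|<1)\le\mathbb P(|\tilde z_t|<1).
$$

Generate $\epsilon_l$ as follows. With probability $1/2$, use an independent fair sign. Otherwise, set $\epsilon_l=1$ exactly when an independent uniform variable on $[0,1]$ is at most $\frac12+\operatorname{clip}(\tilde z_l)/a$.

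Condition on everything except the fair signs used at indices in $I$. By Hoeffding's inequality, their number $k'$ is at least $k/4$, except with probability $e^{-k/8}$.

Change one of these signs from $-1$ to $1$. All weights are non-negative, so by induction no later sign decreases. Thus $\tilde z_t$ increases by at least $2\phi_*$.

Consequently, the subset of $\{\pm1\}^{k'}$ on which $|\tilde z_t|<1$ contains no chain with more than $1+1/\phi_*$ elements. It is therefore a union of at most that many antichains. By Sperner's theorem, an antichain has probability at most $2^{-k'}\binom{k'}{\lfloor k'/2\rfloor}\le1/\sqrt{k'}$. Hence
$$
\mathbb P(|\tilde z_t|<1)\le e^{-k/8}+\frac{2(1+1/\phi_*)}{\sqrt k}\le e^{-a^2/512}+\frac{16}a+\frac{4\sqrt T}{aN}.
$$
Since $T\le Ns^2$, a union bound over the $q$ coordinates gives
$$
\mathbb P(w_t\text{ is not locked})\le Cq^{3/2}\big(s^{-1}+N^{-1/2}\big)\le\tfrac14.\qquad\square
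$$

**Lemma 7.** *The keys $(\xi_\omega)$ can be chosen so that, under every schedule, Adam visits a terminal point by time $T$ with probability at most $1/4$.*

*Proof.* Say that a run *hits* if, at some time $t\le T$, it is locked and $\|y_t-e(\xi_{\operatorname{sign}z_t})\|\le\rho_J/2$.

**Step 1: one schedule.** Fix $\theta$. Let $\pi_\theta(\xi)$ be the probability of a hit on the *symmetric instance*, in which every orthant has the same keys $\xi$. A run on this instance can be simulated with one query to the valley oracle per step. Lemma 5 gives $\mathbb E_\xi\pi_\theta(\xi)\le1/10$.

Changing the sign of any $z_i$ preserves the law of the run on the symmetric instance. So the probability of locking in a specified orthant and hitting is $2^{-q}\pi_\theta(\xi)$.

For general keys, the run does not depend on them before it locks. By Lemma 6(a), after locking in orthant $\omega$ it depends only on $\xi_\omega$. Therefore
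$$
\mathbb P_\theta(\text{hit})=2^{-q}\sum_\omega\pi_\theta(\xi_\omega).\tag{7}
$$
Draw the $\xi_\omega$ independently. By Hoeffding's inequality, (7) exceeds $1/5$ with probability at most $e^{-2^q/50}\le e^{-T^3/50}$.

**Step 2: finitely many representatives.** By construction, there is an integer $\Gamma\le CN$, with $\Gamma>3\rho_J$, such that clipping each coordinate of $w$ to $[-\Gamma,\Gamma]$ leaves the law of the oracle unchanged.

Let $\delta=T^{-3}$ and $\mathcal X=\delta\mathbb Z\cap[-\Gamma,\Gamma]$. Apply Lemma 3 with this grid and $\mathcal G=\mathbb Z\cap[-T^2,T^2]$. Choose one representative from each class. The classes do not depend on the keys, and there are $\exp(O(T^2\log T))$ of them. A union bound gives keys for which (7) is at most $1/5$ for every representative. Fix these keys.

**Step 3: all schedules.** Partition $\mathbb R^d$ into cells according to the signs of $w_i-c$, over all coordinates $i$ and all $c\in\mathcal X$. The oracle changes its rule only at integer values of $z_i$ and $v$, so the rule is fixed within a cell.

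For fixed $b$, the vector of means before rounding is $C/p$-Lipschitz within a cell. Changing a mean by $\delta'$ changes the law of its rounded or two-valued output by at most $\delta'$ in total variation. After clipping, a cell has diameter at most $\delta\sqrt d$. Hence the oracle laws at two points of one cell differ by at most $Cd\delta/p$.

Let $\theta'$ be the representative of $\theta$. As long as the two runs receive the same outputs, their iterates lie in the same cells. We can thus couple the runs so that this holds up to time $T$, except with probability $CTd\delta/p\le1/20$.

On that event, a terminal visit under $\theta$ implies a hit under $\theta'$. So a terminal visit has probability at most $1/5+1/20=1/4$. $\square$

### C.4 Completing the proof

Fix the keys from Lemma 7, any schedule, and any $t\le T$. By Lemmas 6 and 7, one of the following holds:

- $u_t\le N$ with probability at least $1/48$;
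- $w_t$ is locked and non-terminal with probability at least $1/2$.

In either case, (6) gives $\mathbb E\|\nabla\bar f(w_t)\|\ge1/48$.

Set $s=\sigma/(50\varepsilon)$. Let $N$ be the largest power of $256$ with $(50\varepsilon C_0)^2N\le L\Delta$. Define
$$
f(w)=\Delta+\frac{(50\varepsilon)^2C_0}{L}\left[\bar f\Big(\frac{Lw}{50\varepsilon C_0}\Big)-\bar f(0)\right].
$$
Its oracle queries the normalized oracle at the rescaled point and multiplies the output by $50\varepsilon$. Assumptions 1 and 2 hold.

Rescaling $\eta_t$, $\lambda_t$ and $\nu_0$ turns any run of Adam on $f$ into a run on $\bar f$. Hence $\mathbb E\|\nabla f(w_t)\|\ge50\varepsilon/48>\varepsilon$ for all $t\le T$.

Finally, $T=\Theta(L\Delta\sigma^2/\varepsilon^4)$ with universal constants. For sufficiently small $\varepsilon$,
$$
d\le4\log_2T+10\le17\log_2(1/\varepsilon).\qquad\blacksquare
$$

## Appendix D. Proof of Theorem 2

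Take the convex function $\bar f(u,y)=U(u)+H(|y|)$ on $\mathbb R^2$. In each coordinate, the oracle returns an independent unbiased value in $\{\pm a\}$, where now $a=s/2$. By the scaling in Section C.4, it suffices to prove $\mathbb E\|\nabla\bar f(w_t)\|\ge1/48$ for $t\le cNa^2$.

Let $\phi=(\phi_{t,k})_{k<t}$ be as in Lemma 1, and put $M=\lfloor a^2/100\rfloor$. Let $I$ consist of the last $\min(M,t-1)$ indices, and let $\phi_I$ be the restriction of $\phi$ to $I$.

**Case 1: $\|\phi_I\|\ge2$.** Condition on the history before $I$. Each sign in the $y$-coordinate has conditional mean of magnitude at most $1/a$. The joint law of the signs in $I$ therefore has relative entropy at most $M/a^2\le1/100$ with respect to fair signs. By Pinsker's inequality, the total variation distance is at most $1/\sqrt{200}$.

For fair signs, the Paley–Zygmund inequality gives $\mathbb P(|\sum_I\phi_k\epsilon_k|\ge1)\ge3/16$. By symmetry, the probability remains at least $3/32$ after adding any fixed number to the sum. Hence
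$$
\mathbb P(|y_t|\ge1)\ge\frac3{32}-\frac1{\sqrt{200}}>\frac1{48}.
$$
On this event the gradient has norm at least $1$.

**Case 2: $\|\phi_I\|<2$.** Then $\|\phi_I\|_1\le2\sqrt M\le a$. We claim that $\|\phi\|_1\le aN$. This is immediate if $t-1\le M$, so assume $t-1>M$.

For constant hyperparameters, $\nu_r=\beta_2^r\nu_0+(1-\beta_2^r)a^2$. Thus $\nu_r/r$ is non-increasing, and $\alpha_r\sqrt r$ is non-decreasing. Comparing with the weights $r^{-1/2}$, we see that the last $\lceil M/2\rceil$ terms carry at least a fraction $M/(4t)$ of $\sum_{r<t}\alpha_r$.

Since $1-\beta_1\ge\varepsilon^2/\sigma^2=1/(10^4a^2)$, we have $1-\beta_1^{M/2}\ge1/C$. The formula in Lemma 1 now gives
$$
\|\phi_I\|_1=a\sum_{r\in I}\alpha_r\big(1-\beta_1^{\,r-\min I+1}\big)\ \ge\ \frac{M}{Ct}\,a\sum_{r<t}\alpha_r\ \ge\ \frac M{Ct}\,\|\phi\|_1 .
$$
So $\|\phi\|_1\le Ct/a\le aN$ if $c$ is small enough. Lemma 2 yields $\mathbb P(u_t\le N)\ge1/48$, and on this event the gradient again has norm at least $1$. $\blacksquare$
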